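# The Limits of Budgets, Reputation and Masked Voting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defences for Federated Learning (FL) are designed to run under secure aggregation. The server reads a short score from each party, converts the scores into votes, and receives only a weighted average of the updates. FedQV (Chu and Laoutaris, 2024) follows this design, with quadratic budgets and a masked voting rule. We determine, up to logarithmic factors, the best robustness that any protocol of this kind can achieve.

Suppose that an $\varepsilon$ fraction of the parties is malicious, the model has dimension $d$, aggregated messages have length $m$, and the system reads or remembers $b$ bits per party. If messages are validated by a norm bound, the optimal error is $\varepsilon\sqrt{1+d/(1+b)}$, whatever the norm and the message length. If every local computation is verified, it is $\varepsilon\sqrt{1+d/(\sqrt m+b)}$. The lower bounds allow secret votes, unlimited server memory and quasi-polynomially many adaptive rounds. In contrast, if parties must fix their inputs before they learn what will be computed from them, error about $\varepsilon$ is attainable with $m=1$ and $b=0$.

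## 1 Introduction

An FL server has to withstand poisoned updates, and it is also expected not to inspect individual updates. Secure aggregation (Bonawitz et al., 2017) meets the second requirement by revealing only a sum. Voting schemes are an attractive way to meet the first, because a weighted vote is also a sum.

**The problem.** A server that sees every update can estimate a Gaussian mean with error of order $\varepsilon$ in any dimension (Chen et al., 2018). The coordinate-wise and geometric medians can be computed from sums, but their error is of order $\varepsilon\sqrt d$ (Lai et al., 2016). Chu and Laoutaris (2024) propose three devices for making a weighted average robust: hide the votes, charge them to a budget that persists across rounds, and limit the influence of each party. Can any version of these devices remove the factor $\sqrt d$?

**Our approach.** We study all protocols with this interface at once and construct one attack against them. The malicious parties make the population look like an honest population whose distribution does not depend on the true model. In each round they supply the difference between the two populations, while staying consistent with everything the system remembers about them. By convex duality, this is possible unless some non-negative test exposes the difference. We show that tests built from $m$ numbers and $b$ bits cannot do so.

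**Our contributions.** We obtain the following minimax errors, up to logarithmic factors, when the number of parties, the number of rounds and the inverse precision are at least polynomial in $d/\varepsilon$.

| What the system enforces | Optimal error |
|---|---|
| Messages lie in a norm ball | $\varepsilon\sqrt{1+d/(1+b)}$ |
| Messages are computed correctly from some input | $\varepsilon\sqrt{1+d/(\sqrt m+b)}$ |
| In addition, inputs are fixed before the round's rule is revealed | $\varepsilon$ |

The main result is the pair of lower bounds in the first two rows (Theorem 4.1). The matching protocols adapt a known estimator.

**Our findings.**

- With norm checks and polylogarithmically many bits per party, no voting scheme improves on the coordinate-wise median by more than logarithmic factors.
- A budget or reputation of $b$ bits is worth no more, up to logarithms, than storing $b$ coordinates of the party's input.
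- Even with full verification, dimension-free error requires $m=\tilde\Omega(d^2)$ or $b=\tilde\Omega(d)$. Messages of the size of the model, with short scores, leave error $\tilde\Omega(\varepsilon d^{1/4})$.
- Masking the votes does not help, since the attack never uses them. Hiding the function applied to the input does help.

## 2 Related Work

### 2.1 Voting and Input Validation in FL

FedQV adapts quadratic voting (Lalley and Weyl, 2018) to FL. Each party reports the similarity between its local model and the global one, and the server converts this score into a vote that it charges to a hidden budget. Other systems strengthen secure aggregation by validating inputs. RoFL (Lycklama et al., 2023) and ACORN (Bell et al., 2023) enforce norm bounds, Prio (Corrigan-Gibbs and Boneh, 2017) supports general predicates, and ByzSFL (2025) verifies similarity-based weights. Pillutla et al. (2022) compute the geometric median from secure averages. These works analyse particular rules. We bound what the interface permits.

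### 2.2 Byzantine-robust Aggregation in High Dimension

Diakonikolas et al. (2016) and Lai et al. (2016) gave efficient estimators with nearly dimension-free error. Zhu et al. (2023) brought such estimators to FL, with a server that sees individual updates or bucket means. Diakonikolas et al. (2022) need only near-linear memory, but their contaminated distribution or dataset stays fixed. A Byzantine party can change its input in every round. Choudhary et al. (2024) attack implementations that process coordinates in separate blocks. Our results show that, for the interface above, processing by blocks is nevertheless optimal up to logarithms.

The closest lower bounds are of two kinds. Cheu et al. (2021) and Acharya et al. (2021) show that manipulation is amplified by the dimension when reports are locally private or short. Statistical query lower bounds for mean estimation (Feldman, Guzmán and Vempala, 2017; Li et al., 2019) correspond to $m=1$ and $b=0$. We know of no earlier bound for long, jointly validated messages combined with per-party memory.

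We borrow several tools. Answering according to a reference distribution is the standard statistical query method (Feldman et al., 2017). Lemma A.1(ii) is a form of Pisier's logarithmic bound on the $K$-convexity constant (Pisier, 1989), which Banaszczyk et al. (1999) studied for non-symmetric bodies. Our upper bounds use the dimension-halving step of Lai et al. (2016).

## 3 Methodology

### 3.1 Federated Learning Setting

There are $n$ parties, of which a fixed set of at most $\varepsilon n$ is malicious. The honest parties hold independent inputs $\xi=(x,\omega)$, which do not change during training. Here $x\sim N(\mu,I_d)$ with $\|\mu\|_2\le\sqrt d$. The variable $\omega$ is independent of $x$ and has a fixed law that does not involve $\mu$. It can hold the coins used for mini-batches or privacy noise.

The loss is $\mathcal L(w)=\frac12\mathbb E\|w-x\|_2^2$, so the excess loss of $w$ is $\frac12\|w-\mu\|_2^2$. A lower bound for this problem applies to every class of smooth, strongly convex problems that contains it. Malicious parties know $\mu$ and are computationally unbounded.

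### 3.2 Voting Protocols

Each party has a *record* $z\in\{0,1\}^b$, initially zero, which it cannot alter outside the protocol. The record may hold a budget or a reputation. Each of the $T$ rounds has three steps.

1. The server announces a *rule* for each party. This is an arbitrary measurable map $(z,\xi)\mapsto(s,z',y)$ that produces a *score* $s$, a new record $z'$ and a *ballot* $y\in[-1,1]^m$. The score is a bit string whose length, possibly zero, is set by the server. Each party publishes at most $b$ score bits during the whole run.
2. The server reads all the scores and chooses secret *votes* $v_i\in[-1,1]$.
3. The server receives the *tally* $\frac1n\sum_i v_iy_i$, with an arbitrary error of at most $\eta$ in each coordinate.

The server is randomised and adaptive, with unlimited memory and time. It does not read individual records or ballots. The precision $\eta$ is what prevents it from recovering one party's ballot by giving all the others vote zero.

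Honest parties apply the rule to their own input. We consider three restrictions on a malicious party whose record is $z$.

- **Norm-checked.** For each triple $(z,s,z')$ that the rule can produce, the server specifies a centrally symmetric convex set $K(z,s,z')\subseteq[-1,1]^m$, with any centre. It must contain every ballot that the rule produces with that triple. The party may choose any such $(s,z')$ and any $y\in K(z,s,z')$.
- **Verified.** After seeing the rule, the party chooses any input, and the rule is applied to it correctly.
- **Sealed.** This is the verified model, except that the party chooses its input for the round before it sees that round's rule.

Let $\mathcal E_{\rm norm}$, $\mathcal E_{\rm ver}$ and $\mathcal E_{\rm seal}$ be the corresponding minimax errors. Each is the infimum of the numbers $r$ for which some protocol outputs $\hat w$ with $\|\hat w-\mu\|_2\le r$ with probability at least $2/3$, for every $\mu$, every attack and all tally errors.

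### 3.3 The Forging Attack

Put $\delta=\varepsilon/2$ and $\ell=2\log(50nmT)$. We draw $\mu=\sigma g$ with $g\sim N(0,I_d)$, where $\sigma$ is fixed in (3) below. Let $P_g$ be the law of an honest input given $g$, and let $\bar P$ be its average over $g$. We write $P\psi$ for $\int\psi\,dP$.

Consider one party after the rule of round $t$ has been announced. A *cell* $c$ consists of the party's earlier scores together with a triple $(z,s,z')$ for round $t$. Let $\Omega_c$ be the set of inputs with which an honest party, facing the same rules, would produce these values. Let $\varphi(\xi)$ be its ballot in round $t$. Empty cells are discarded.

In the verified model, put $K_c=\varphi(\Omega_c)$. In the norm-checked model, put $K_c=K(z,s,z')$ and let $o_c$ be its centre. In both models, a malicious party with record $z$ can make the move $(s,z',y)$ for every $y\in K_c$.

Let $\psi_c=\mathbf 1_{\Omega_c}\cdot(1,\varphi)$, and let $C_c\subseteq\mathbb R^{1+m}$ be the convex cone generated by $\{(1,y):y\in K_c\}$. Define the *target* $a_c$ and the *deficit* $D_c(g)$ by

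$$
a_c=\begin{cases}\bar P\psi_c&\text{(verified)},\\ (1-\tfrac\delta2)\bar P\psi_c+\tfrac\delta2\bar P(\Omega_c)\,(1,o_c)&\text{(norm-checked)},\end{cases}
\qquad D_c(g)=a_c-(1-\delta)P_g\psi_c. \tag{1}
$$

The target does not depend on $g$, and its first coordinate is $\bar P(\Omega_c)$. Below, $\operatorname{dist}$ denotes $\ell_\infty$ distance.

> **Algorithm 1: one round of a malicious party**
>
> 1. For each cell $c$, choose $q_c\in C_c$ with $\|q_c-D_c(g)\|_\infty\le\operatorname{dist}(D_c(g),C_c)+8^{-b}e^{-\ell}$.
> 2. Write $q_c$ as a finite sum $\sum_{y\in K_c}\lambda(c,y)\,(1,y)$ with $\lambda\ge0$.
> 3. Among the pairs $(c,y)$ whose old record is the party's current record, draw one with probability proportional to $\lambda(c,y)$ and make that move. If all these weights vanish, make any legal move.

The attack uses only $\mu$ and the party's own rules and history.

## 4 Theoretical Analysis

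We first bound the error of every norm-checked or verified protocol, and then show that the bounds are attained. The proofs are in Appendix A. The letters $c_0$ and $C$ denote positive absolute constants.

### 4.1 Lower Bounds

**Theorem 4.1.** *Let $d,m,T\ge1$, $b\ge0$, $0<\eta\le\varepsilon\le1/2$ and $n\ge8\eta^{-2}\log(40mT)$. With $\ell=2\log(50nmT)$,*

$$
\mathcal E_{\rm norm}\ge\frac{c_0\,\varepsilon\sqrt d}{\ell+\sqrt{b\ell}},
\qquad
\mathcal E_{\rm ver}\ge\frac{c_0\,\varepsilon\sqrt d}{m^{1/4}\ell+\sqrt{b\ell}}.
$$

**Remark 4.2 (FedQV).** Run FedQV under secure aggregation at precision $\eta$, with local models clipped to a norm ball. If each party takes part in at most $k$ rounds and reports $p$ bits in each, this is a norm-checked protocol with $m=d$ and $b=kp$. Its error is therefore $\tilde\Omega(\varepsilon\sqrt{d/(kp)})$. This holds for every masked voting rule, every allocation of budgets and every reputation computed from the scores. Verifying the scores still leaves error $\tilde\Omega\big(\varepsilon\sqrt{d/(\sqrt d+kp)}\big)$. If budgets are instead updated inside the records, without publishing scores, the number of rounds enters only through $\ell$.

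**Remark 4.3 (Random errors).** The tally errors need not be adversarial. If they are independent and uniform on $[-\eta,\eta]$, the theorem holds with $\eta$ replaced by $\eta/(20mT)$ in the condition on $n$.

### 4.2 Matching Protocols

**Theorem 4.4.** *There are constants $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\min\{n,T,1/\eta\}\ge(d/\varepsilon)^C$, then with $L=\log(d/\varepsilon)$,*

$$
\mathcal E_{\rm norm}\le C\varepsilon L^{3/2}\sqrt{1+\frac d{1+b}},\qquad
\mathcal E_{\rm ver}\le C\varepsilon L^{3/2}\sqrt{1+\frac d{\sqrt m+b}},\qquad
\mathcal E_{\rm seal}\le C\varepsilon L.
$$

*The last bound holds with $m=1$ and $b=0$.*

**Corollary 4.5.** *Under the hypotheses of both theorems, the table in Section 1 gives the three minimax errors up to a fixed power of $\log(nmT)$.*

**Remark 4.6 (Scope).** Theorem 4.1 is information-theoretic, and we do not claim that Algorithm 1 is efficient. In particular, the theorem does not exclude cryptographic commitments that bind a computationally bounded party to its whole input across rounds. Nor does it cover servers that inspect individual updates or exact sums over small groups.

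## 5 Conclusion

We have characterised the robustness of FL protocols that combine short scores, per-party memory and weighted averages. Budgets, reputation and masked votes help only as much as the number of bits they hold about each party. To remove the dimension from the error within this model, a protocol must retain about as much information as an update, aggregate messages about as long as a covariance matrix, or make parties fix their inputs before the rule is known. We have not optimised the logarithmic factors or the number of rounds in the upper bounds.

## Appendix A: Proofs of the Theoretical Analysis

### A.1 Standard Facts

For $f:\mathbb R^d\to\mathbb R$, let $\mathbb Ef$ be its standard Gaussian mean. Put $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$, where $G\sim N(0,I_d)$. Let $H_\alpha$ be the orthonormal Hermite polynomials.

- **(F1) Mehler's formula.** For $|t|<1$, a pair of $t$-correlated standard Gaussian vectors has density $\sum_\alpha t^{|\alpha|}H_\alpha(g)H_\alpha(x)$ with respect to an independent pair. The series converges in $L^2$.
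- **(F2) Hypercontractivity** (Nelson, 1973). In any dimension, $\sum_\alpha(p-1)^{|\alpha|}\hat F(\alpha)^2\le\|F\|_p^2$ for $1<p\le2$.
- **(F3) Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda\sqrt{2u}$ with probability at most $e^{-u}$.
- **(F4) Bernstein's inequality.** If a polynomial $p$ of degree at most $N$ satisfies $|p|\le M$ on $[-\frac12,\frac12]$, then $|p'(t)|\le NM/\sqrt{1/4-t^2}$ for $|t|<\frac12$.

### A.2 Lemmas

**Lemma A.1.** *Let $\ell,r\ge1$. Let $\mathcal F$ be a family of measurable functions $f:\mathbb R^d\to[0,e^\ell]$ with $\mathbb Ef\le1$, whose span has dimension at most $r$. Define $\kappa$ in either of the following ways:*

*(i) $\kappa=3r^{1/4}\ell$;*

*(ii) $\kappa=7\lceil\ell+\log r\rceil$, provided that one function of mean at most $3$ dominates every $f\in\mathcal F$.*

*For $0<\rho\le1/\kappa$, put $Z(x)=\max\{1,\sup_{f\in\mathcal F}U_\rho f(x)\}$. Then, for $x\sim N(0,I_d)$ and $u>0$,*

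$$
\Pr\big[\log Z(x)>2\rho\kappa+3\rho\sqrt{\ell u}\big]\le e^{-u}. \tag{2}
$$

For the attack, take $r=m+2$. Use (i) in the verified model and (ii) in the norm-checked model, and set

$$
\rho=\frac{\delta}{32(\kappa+\sqrt{b\ell})},\qquad\sigma=\frac\rho{\sqrt{1-\rho^2}}. \tag{3}
$$

**Lemma A.2.** *Let $\{\Omega_c\}$ be a partition of the input space into at most $8^b$ sets, with a ballot map $\varphi$ and sets $K_c$ as in Section 3.3, none of which depends on $g$. Then*

$$
\mathbb E_g\sum_c\operatorname{dist}(D_c(g),C_c)\le2e^{-\ell}.
$$

### A.3 Proof of Lemmas

**Proof of Lemma A.1.** Add the constant function $1$ to $\mathcal F$. A finite-dimensional space of bounded functions is separable in the supremum norm, so we may take $\mathcal F$ countable.

*The mean of $Z$.* We claim that $\mathbb EZ\le e^{2\kappa\rho}$. By monotone convergence it suffices to treat finite $\mathcal F$. Let $f_x$ attain the maximum at $x$, and put $F(g,x)=f_x(g)$. Let $h(t)$ be the mean of $F$ when $g$ and $x$ are $t$-correlated. Then $h\ge0$, $h(0)\le1$ and $h(\rho)=\mathbb EZ$. By (F1),

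$$
h(t)=\sum_{j\ge0}h_jt^j,\qquad h_j=\operatorname{tr}M_j,\qquad M_j=\big(\hat F(\alpha,\beta)\big)_{|\alpha|=|\beta|=j}.
$$

For $j\ge1$, each column of $M_j$ is the vector of degree-$j$ Hermite coefficients of a function in the span of $\mathcal F$. Constants contribute nothing to these coefficients. Thus $M_j$ has rank at most $r$, and

$$
|h_j|\le\sqrt r\,\|M_j\|_{\rm F}. \tag{4}
$$

In case (i), take $p=1+1/\ell$. For independent $g$ and $x$ we have $\|F\|_p^p\le e^{\ell(p-1)}\mathbb EF\le e$. Applying (F2) in dimension $2d$ gives $\|M_j\|_{\rm F}\le e\ell^j$. Hence, for $|t|\le1/\kappa\le1/(3\ell)$,

$$
\Big|\sum_{j\ge2}h_jt^j\Big|\le\tfrac32e\sqrt r\,\ell^2t^2\le\kappa^2t^2.
$$

Non-negativity at a negative correlation now controls the linear term. Indeed, $0\le h(-1/\kappa)\le2-h_1/\kappa$, so $h_1\le2\kappa$. Therefore $h(\rho)\le(1+\kappa\rho)^2\le e^{2\kappa\rho}$.

In case (ii), domination gives $0\le h\le4$ on $(-1,1)$. Put $N=\lceil\ell+\log r\rceil$. By (4), $|h_j|\le\sqrt r\,\|F\|_2\le\sqrt{re^\ell}\le2^N$. The degree-$N$ Taylor polynomial $p$ of $h$ therefore satisfies $|h(t)-p(t)|\le2|t|$ for $|t|\le\frac12$. So $|p|\le5$ on that interval, and (F4) gives $|p'|\le12N$ on $[-\frac14,\frac14]$. It follows that $h(\rho)\le1+(12N+2)\rho\le e^{2\kappa\rho}$.

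*Concentration.* Fix $x\ne x'$ and put $a=\rho(x'-x)/\sqrt{1-\rho^2}$. A Gaussian change of variables and Hölder's inequality give, for every $q>1$,

$$
\begin{aligned}
U_\rho f(x')&=\mathbb E\Big[f\big(\rho x+\sqrt{1-\rho^2}\,G\big)\,e^{\langle a,G\rangle-\|a\|_2^2/2}\Big]\\
&\le\big(U_\rho f(x)\big)^{1-1/q}\exp\Big(\frac\ell q+\frac{(q-1)\|a\|_2^2}2\Big).
\end{aligned}
$$

Choose $q=1+\sqrt{2\ell}/\|a\|_2$ and use $Z\ge1$. This gives $\log Z(x')\le\log Z(x)+\sqrt{2\ell}\,\|a\|_2$. So $\log Z$ is Lipschitz with constant $\rho\sqrt{2\ell/(1-\rho^2)}$. Its mean is at most $2\kappa\rho$ by Jensen's inequality. Since $\rho\le1/3$, (F3) yields (2). ∎

**Proof of Lemma A.2.** Convex duality gives

$$
\operatorname{dist}(D,C_c)=\max\big\{-\langle\theta,D\rangle:\ \|\theta\|_1\le1,\ \langle\theta,(1,y)\rangle\ge0\text{ for all }y\in K_c\big\}.
$$

Let $\theta_c(g)$ be a measurable maximiser for $D=D_c(g)$. For $\xi\in\Omega_c$, define

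$$
F_\xi(g)=\langle\theta_c(g),(1,\varphi(\xi))\rangle\in[0,1].
$$

We apply Lemma A.1 to these as functions of $g$. As $\xi$ ranges over one cell, they all lie in the span of the $m+1$ coordinates of $\theta_c$.

Write $\xi=(x,\omega)$ and $\tilde x=x/\sqrt{1+\sigma^2}$. When $\xi\sim P_g$, the vectors $g$ and $\tilde x$ are $\rho$-correlated standard Gaussians. Hence the conditional mean of $F_\xi(g)$ given $\xi$ is $U_\rho F_\xi(\tilde x)$.

Below we attach a family $\mathcal F_c$ to each cell. Let $Z_c$ be the corresponding function in Lemma A.1, and take $u=\ell+b\log8$. Since $\kappa\ge3\ell$, (3) gives

$$
2\rho\kappa+3\rho\sqrt{\ell u}\le4.5\,\rho\,(\kappa+\sqrt{b\ell})\le\delta/7\le\log(1+\delta/6).
$$

A union bound over the cells shows that, outside an event of probability at most $e^{-\ell}$,

$$
Z_c(\tilde x)\le1+\delta/6\quad\text{for every }c. \tag{5}
$$

*Verified model.* By (1), the quantity to be bounded is the mean, over $\xi\sim\bar P$, of

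$$
J(\xi)=(1-\delta)U_\rho F_\xi(\tilde x)-\mathbb EF_\xi.
$$

Take $\mathcal F_c=\{F_\xi/(\mathbb EF_\xi+e^{-\ell}):\xi\in\Omega_c\}$, which satisfies the hypotheses of Lemma A.1(i). Under (5), we have $U_\rho F_\xi(\tilde x)\le(1+\delta/6)(\mathbb EF_\xi+e^{-\ell})$, and so $J\le e^{-\ell}$.

*Norm-checked model.* Put $\alpha_c(g)=\langle\theta_c(g),(1,o_c)\rangle$. The reflected ballot $2o_c-\varphi(\xi)$ lies in $K_c$, so $0\le F_\xi\le2\alpha_c$ for $\xi\in\Omega_c$. The quantity to be bounded is now the mean of

$$
J(\xi)=(1-\delta)U_\rho F_\xi(\tilde x)-(1-\tfrac\delta2)\mathbb EF_\xi-\tfrac\delta2\mathbb E\alpha_c,
$$

where $c$ is the cell of $\xi$. Let $\beta_c=\mathbb E\alpha_c+2e^{-\ell}$, and take

$$
\mathcal F_c=\big\{(F_\xi+\beta_c)/(\mathbb EF_\xi+\beta_c):\xi\in\Omega_c\big\}.
$$

These functions have mean $1$, are at most $1+e^\ell/2\le e^\ell$, and span at most $m+2$ dimensions. They are dominated by $1+2\alpha_c/\beta_c$, whose mean is at most $3$. So Lemma A.1(ii) applies. Under (5),

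$$
U_\rho F_\xi(\tilde x)\le\mathbb EF_\xi+\tfrac\delta6(\mathbb EF_\xi+\beta_c)\le\mathbb EF_\xi+\tfrac\delta2\beta_c,
$$

and again $J\le e^{-\ell}$.

In both models $J\le1$ everywhere. Its mean is therefore at most $2e^{-\ell}$. ∎

### A.4 Proof of Theorem 4.1

**Step 1: reference tallies.** Fix the server's coins. A *transcript* $\tau_t$ lists all scores from rounds $1,\dots,t$. We define a reference tally for each transcript by induction on $t$.

If the server has received the reference tallies in earlier rounds, then $\tau_t$ determines all rules and votes up to round $t$. Let

$$
A_i(\tau_t)=(A_i^0,A_i')\in\mathbb R\times\mathbb R^m
$$

be the sum of the targets $a_c$ over the round-$t$ cells of party $i$ whose scores agree with $\tau_t$. Then $A_i^0$ is the probability that an honest party with input drawn from $\bar P$, facing these rules, publishes these scores. The *reference tally* is $\frac1n\sum_iv_iA_i'/A_i^0$, with $0/0=0$.

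Consider two experiments in which the server is always given the reference tally.

- In the **ideal** experiment, all parties are honest and have independent inputs from $\bar P$. The vector $g$ is drawn independently of the run.
- In the **forced** experiment, $g$ is drawn first. Independently, each party is malicious with probability $\delta$ and follows Algorithm 1, or is honest with input from $P_g$.

For the forced experiment, let party $i$ face the rules determined by $\tau_t$, and put

$$
B_i(\tau_t)=(B_i^0,B_i')=\mathbb E\big[\mathbf 1\{i\text{ publishes its scores in }\tau_t\}\,(1,y_{t,i})\mid g\big].
$$

A transcript occurs exactly when each party publishes its part of it. Its probability given $g$ is therefore $\prod_iA_i^0$ in the ideal experiment and $\prod_iB_i^0$ in the forced one. Moreover, given $(g,\tau_t)$, the forced ballots of round $t$ are independent, with means $B_i'/B_i^0$.

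**Step 2: one party.** Define $X_{t,i}=\|B_i(\tau_t)-A_i(\tau_t)\|_\infty/A_i^0$. We claim that

$$
\mathbb E_{\rm ideal}\,X_{t,i}\le6Te^{-\ell}. \tag{6}
$$

Fix the ideal inputs of all other parties. The transcript is now a function of the score history of party $i$. The possible histories up to round $t$ form a prefix-free set of strings of length at most $b$, so there are at most $2^b$ of them. Taken over all these histories, the round-$t$ cells partition the input space into at most $8^b$ sets. By Lemma A.2 and line 1 of Algorithm 1, the quantity

$$
e_t=\sum_c\|q_c-D_c(g)\|_\infty
$$

satisfies $\mathbb E_ge_t\le3e^{-\ell}$.

Now fix $g$. Let $S_t$ be the party's score history and record after round $t$. A cell specifies a pair $(S_{t-1},S_t)$, so the weights in Algorithm 1 define a measure $\lambda_t$ on triples $(S_{t-1},S_t,y)$. Let $\pi_t$ be $\delta$ times the actual law of this triple when the party is malicious. Put $\Delta_t=\|\pi_t-\lambda_t\|_1$.

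Use the superscripts "in" and "out" for the marginals on $S_{t-1}$ and $S_t$. By line 3, the two measures have the same conditional law given $S_{t-1}$ wherever both give it positive mass. Hence $\Delta_t=\|\pi_t^{\rm in}-\lambda_t^{\rm in}\|_1$.

Let $w_t$ be the image of the signed measure $\bar P-(1-\delta)P_g$ under the honest map $\xi\mapsto S_t$. The first coordinates in (1) give

$$
\|\lambda_t^{\rm in}-w_{t-1}\|_1\le e_t,\qquad\|\lambda_t^{\rm out}-w_t\|_1\le e_t.
$$

Also $\pi_1^{\rm in}=w_0$ and $\pi_{t+1}^{\rm in}=\pi_t^{\rm out}$. Thus $\Delta_1\le e_1$ and $\Delta_{t+1}\le\Delta_t+e_t+e_{t+1}$.

The vector $B_i$ is the sum of $(1-\delta)P_g\psi_c$ over the cells with the given history, plus the integral of $(1,y)$ against $\pi_t$ on that history. Summing over histories, we obtain

$$
\sum_{\text{histories}}\|B_i-A_i\|_\infty\le\Delta_t+e_t\le2\sum_{t'\le t}e_{t'}.
$$

Each history has ideal probability $A_i^0$, so the left side bounds the conditional mean of $X_{t,i}$. Averaging over $g$ and the other inputs proves (6).

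**Step 3: all parties.** Let $\mathcal G$ be the event that $\sum_{t,i}X_{t,i}\le\eta/20$. By (6), Markov's inequality and $n\ge1/\eta$,

$$
\Pr_{\rm ideal}[\mathcal G^c]\le120\,nT^2e^{-\ell}/\eta\le1/20.
$$

On $\mathcal G$, the ratio of the forced to the ideal probability of $\tau_T$ is at least $\prod_i(1-X_{T,i})\ge19/20$. Also on $\mathcal G$, since $\|B_i'/B_i^0\|_\infty\le1$,

$$
\|B_i'/B_i^0-A_i'/A_i^0\|_\infty\le2X_{t,i}\le\eta/2. \tag{7}
$$

In the forced experiment, the votes are determined by $\tau_t$. Apply Hoeffding's inequality conditionally on $(g,\tau_t)$ and take a union bound. Every coordinate of every true tally is within $\eta/2$ of its conditional mean, except with probability

$$
2mTe^{-n\eta^2/8}\le1/20.
$$

If this holds together with $\mathcal G$, then (7) shows that each reference tally is within $\eta$ of the true one.

In the real attack, let the reported tally be the reference tally whenever that is within $\eta$ of the truth, and the true tally otherwise. On the event just described, the real and forced runs coincide.

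**Step 4: the error.** Average over the server's coins. In the ideal experiment, $\hat w$ is independent of $g$. Among balls of a given radius, the centred one has the largest Gaussian measure. With the Chernoff bound for $\chi_d^2$, this gives

$$
\Pr_{\rm ideal}\big[\|\hat w-\sigma g\|_2\le\sigma\sqrt d/10\big]\le\Pr[\chi_d^2\le d/100]\le(e/100)^{d/2}<1/6.
$$

Furthermore, $\Pr[\|\mu\|_2>\sqrt d]\le\sigma^2\le1/20$. The probability that more than $\varepsilon n$ parties are malicious is at most $e^{-n\varepsilon^2/2}\le1/20$.

Combine these three losses with the three losses of $1/20$ in Step 3. With probability at least $1-\frac16-\frac5{20}=\frac7{12}$, the real attack has an admissible mean, an admissible malicious set, and error greater than $\sigma\sqrt d/10$. Hence some fixed admissible mean and malicious set cause this error with probability above $1/2$.

Finally, $\sigma\ge\rho$. We have $\kappa=O(m^{1/4}\ell)$ in the verified model and $\kappa=O(\ell)$ in the norm-checked model. Substituting into (3) proves the theorem. ∎

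*Proof of Remark 4.3.* Run the argument with $\eta'=\eta/(20mT)$. In both experiments, add the noise to the reference tallies and count it among the server's coins. If two tallies are within $\eta'$, their noisy versions are within $m\eta'/(2\eta)=1/(40T)$ in total variation. Coupling the real and forced runs round by round costs a further $1/40$, and $\frac7{12}-\frac1{40}>\frac12$. ∎

### A.5 Proof of Theorem 4.4

Split the coordinates into blocks of size at most $k\le d$. We estimate the mean of each block with error $O(\varepsilon L)$, which gives total error

$$
O\big(\varepsilon L\sqrt{\lceil d/k\rceil}\big). \tag{8}
$$

Every honest statistic used below is a polynomial of degree at most two multiplied by the indicator of a quadratic inequality. It is bounded by a polynomial in $d/\varepsilon$, and the class of such functions has VC-subgraph dimension $O(d^2)$. By uniform convergence, with probability at least $0.9$, all their honest empirical means are accurate to any required fixed power of $\varepsilon/d$, provided that $C$ is large. We assume this event.

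**One direction.** Let $v$ be a unit vector. Use the ballot $\mathbf 1\{\langle x,v\rangle\le a\}$, the admissible set $[0,1]$ and unit votes. The reported tally is within $3\varepsilon$ of $\Phi(a-\langle\mu,v\rangle)$, where $\Phi$ is the normal distribution function. A report of at least $1/2$ implies $\langle\mu,v\rangle\le a+O(\varepsilon)$, and a smaller report implies $\langle\mu,v\rangle\ge a-O(\varepsilon)$. Bisection therefore finds $\langle\mu,v\rangle$ to within $O(\varepsilon)$ in $O(L)$ rounds, in all three models. This settles the case $k=1$.

**Halving the dimension.** Let $E$ be a subspace of dimension $2\le j\le k$, and let the subscript $E$ denote projection onto it. Applying the previous step to an orthonormal basis gives $\nu\in E$ with $\|\nu-\mu_E\|_2=O(\varepsilon\sqrt j)$.

Put $R^2=C'j\log(1/\varepsilon)$ for a large constant $C'$. Define $Y=x_E-\nu$ if this vector has norm at most $R$, and $Y=0$ otherwise. A Gaussian input is truncated with probability at most $\varepsilon^{10j}$. By Cauchy–Schwarz and uniform convergence, the honest empirical mean $\mu_H$ and covariance $\Sigma_H$ of $Y$ satisfy

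$$
\|\mu_H-(\mu_E-\nu)\|_2\le\varepsilon,\qquad\|\Sigma_H-I\|_{\rm op}\le\varepsilon.
$$

Let $\varepsilon'\le\varepsilon$ be the malicious fraction. Consider a mixture that gives weight $1-\varepsilon'$ to the honest empirical law of $Y$ and weight $\varepsilon'$ to some law $Q$ on the ball of radius $R$. Suppose that the server has estimates $\hat M$ and $\hat\Sigma$, accurate to $\varepsilon$, of the mean $M$ and covariance $\Sigma$ of one such mixture.

If $q$ is the mean of $Q$, then $M-\mu_H=\varepsilon'(q-\mu_H)$ and $\Sigma=(1-\varepsilon')\Sigma_H+\Gamma$, where

$$
\Gamma=\varepsilon'\operatorname{Cov}(Q)+\varepsilon'(1-\varepsilon')(q-\mu_H)(q-\mu_H)^\top.
$$

Consequently,

$$
(M-\mu_H)(M-\mu_H)^\top\preceq2\varepsilon\Gamma,\qquad\operatorname{tr}\Gamma\le4\varepsilon R^2,\qquad\|\hat\Sigma-I-\Gamma\|_{\rm op}\le3\varepsilon.
$$

Let $E^+$ be spanned by the top $\lfloor j/2\rfloor$ eigenvectors of $\hat\Sigma$, and let $E^-$ be its orthogonal complement in $E$. By Weyl's inequality, every unit vector $v\in E^-$ satisfies $v^\top\Gamma v\le8\varepsilon R^2/j+6\varepsilon$. So the projection of $\nu+\hat M$ onto $E^-$ estimates $\mu_{E^-}$ with squared error $O(\varepsilon^2\log(1/\varepsilon))$.

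Now recurse on $E^+$. There are $O(\log(2k))$ stages and their errors are orthogonal, which proves (8).

**Obtaining the moments.** It remains to obtain the $j+j^2$ entries of $(Y/R,\,YY^\top/R^2)$ for a single mixture, to inverse-polynomial accuracy. There are three ways to do so.

1. *Long ballots.* In the verified model, put all the entries in one ballot. This permits $k=\lfloor\sqrt{m/2}\rfloor$.
2. *Records.* In one round, each party writes $Y$ into its record, rounded to $O(L)$ bits per coordinate. The server then tallies one entry per round, with ballots computed from the unchanged record. Each admissible set is a single point, so the protocol is norm-checked, and it also works in the verified model. This permits $k=\lfloor b/(C''L)\rfloor$ for a constant $C''$.
3. *Sealed inputs.* In each of polynomially many rounds, tally one uniformly random entry. The inputs are fixed before that entry is revealed. Multiplying the report by $j+j^2$ and placing it in the chosen coordinate gives an unbiased estimate of that round's moment vector, apart from an error of at most $(j+j^2)\eta$. By Azuma's inequality, the average of these estimates is accurate for the average of the round mixtures, with total failure probability at most $0.1$ over all stages. That average is again a mixture of the required form. This permits $k=d$ with $m=1$ and $b=0$.

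In each model, take the largest available $k$, restricted to lie between $1$ and $d$, and substitute it into (8). The number of rounds is polynomial in $d/\varepsilon$. ∎

### A.6 Proof of Corollary 4.5

Given Theorems 4.1 and 4.4, only the lower bound $\Omega(\varepsilon)$ remains. It is the classical two-point argument (see Chen et al., 2018).

Two Gaussians with identity covariance and means at distance $\delta$ are within $\delta$ in total variation. Hence one law dominates $1-\delta$ times each of them. Make each party malicious with probability $\delta$. A malicious party draws its input from the normalised remainder and then follows the protocol. In all three models the run has the same law under both means, so for one of them the error is at least $\delta/2$ with probability at least $1/2$. The malicious set is too large with probability at most $1/20$, which leaves a failure probability above $1/3$. ∎
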